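# Most Frugal Explanations: A Short Completeness Proof from Two Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Most Frugal Explanation (MFE) problem is a heuristic alternative to MAP in Bayesian networks. Kwisthout classified its decision variant as $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete by a reduction from E-MajMajsat, whose completeness rests in turn on Torán's characterization of the Counting Hierarchy. We give a short proof that uses neither result and starts from the oracle machines that define the class. It has one lemma, which removes a $\mathsf{PP}$ oracle by guessing the acceptance probabilities of the queries and checking the guess with two tosses of a coin. Two applications of the lemma yield the question asked in MFE. The only result we import is the simulation of polynomial time by Boolean circuits.

*Keywords:* Bayesian Abduction, Most Frugal Explanation, Counting Hierarchy, Computational Complexity

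## 1. Introduction

Explaining an observation in a Bayesian network usually means finding the hypothesis with the highest posterior probability. This is the MAP problem. It involves a sum over all intermediate variables, and its decision variant is $\mathsf{NP}^{\mathsf{PP}}$-complete [11]. Kwisthout [8] proposed to sum only over the variables that are deemed relevant, and to let the assignments to the others vote on the hypothesis. The winner is called the Most Frugal Explanation; see [9] for an experimental study. The main theorem of [8], Theorem 6, states that the decision variant of MFE is $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete.

The hardness proof in [8] starts from E-MajMajsat, a satisfiability problem with one existential and two majority quantifiers. That problem already has the shape of MFE. The difficult step is to bring nested oracle machines, each asking many adaptive queries, into this shape. In [8] this step is supplied by the theory of Wagner [16] and Torán [15].

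We show that the whole argument, this step included, can be made short and elementary. It is simpler in three respects:

1. One identity about a coin replaces the theory of counting quantifiers and their closure properties.
2. There is no intermediate complete problem, so circuits need not be turned into formulas, nor thresholds into strict majorities.
3. Correctness is a single chain of equivalences, with no separate treatment of the two directions.

The ingredients have earlier sources. Guessing exact counts to eliminate a counting oracle is Torán's idea [15], and our lemma is a streamlined form of his argument. Merging equality tests by a sum of squares is familiar from the theory of gap functions [4]. Our coin is the threshold shift of Gill and Simon [6, 14], and comparing two tosses goes back to von Neumann [10]. The encoding of logical gates in a network follows [3, 8, 11]. Our contribution is to combine these ideas into one test that can be iterated and that leads directly to MFE.

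Section 2 fixes our conventions. Section 3 gives the proof and compares it with earlier arguments, and Section 4 concludes.

## 2. Preliminaries

### 2.1. Bayesian networks

A Bayesian network $\mathcal B$ consists of an acyclic directed graph on finite-valued variables $V_1,\dots,V_N$ and a table $\Pr(V_j\mid\pi(V_j))$ for each variable, where $\pi(V_j)$ is its set of parents. The probability of a full assignment is the product of the matching table entries. Tables are listed explicitly and have rational entries, and all numbers are written in binary. Bold capitals denote sets of variables, bold lower case letters denote assignments, and $\Omega(\mathbf X)$ is the set of assignments to $\mathbf X$.

### 2.2. Complexity theory

A language is in $\mathsf{PP}^O$ if it has the form $\{u : p(u)>1/2\}$, where $p(u)$ is the acceptance probability of a polynomial-time machine with fair random bits and oracle $O$. The empty oracle gives $\mathsf{PP}$. The class $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$ is the union of the classes $\mathsf{NP}^A$ with $A\in\mathsf{PP}^O$ and $O\in\mathsf{PP}$. Machines are clocked, so their time bounds hold whatever answers they receive.

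We identify languages with $\{0,1\}$-valued predicates. Tuples are encoded so that their length depends only on the lengths of their components. Quantified strings have a fixed length, which is polynomially bounded and computable in polynomial time from the input.

We use one textbook fact [2, Theorem 6.6 and its proof]. *For every predicate $S\in\mathsf P$, given $x$ and $1^n$, one can construct in polynomial time a Boolean circuit, with gates of fan-in at most two, that computes $z\mapsto S(x,z)$ on $\{0,1\}^n$.*

## 3. Most Frugal Explanations

The decision problem of [8, Section 3.2] is the following.

**Most Frugal Explanation (MFE)**

**Instance:** A Bayesian network whose variables are divided into evidence variables $\mathbf E$ with observed assignment $\mathbf e$, explanation variables $\mathbf H$, relevant variables $\mathbf I^+$ and irrelevant variables $\mathbf I^-$; a rational $q\in[0,1)$; an integer $k$ with $0\le k<|\Omega(\mathbf I^-)|$.

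**Question:** Does some $\mathbf h\in\Omega(\mathbf H)$ satisfy $\#\{\mathbf i\in\Omega(\mathbf I^-) : \Pr(\mathbf h,\mathbf i,\mathbf e)>q\}>k$?

### 3.1. Removing an Oracle

Suppose that we can run an experiment with unknown success probability $p$, and want to compare $p$ with a given multiple $a\in[0,1]$ of $2^{-m}$. The *comparison coin* uses a fair bit to choose between two actions:

- run the experiment, and show heads if it succeeds;
- draw a uniform integer from $\{0,\dots,2^m-1\}$, and show heads if it is at least $2^m a$.

The second action gives heads with probability $1-a$. Hence

$$\Pr(\text{heads})=\frac{1+(p-a)}{2},\qquad \Pr(\text{two independent tosses differ})=\frac{1-(p-a)^2}{2}.\tag{1}$$

The first probability exceeds $1/2$ exactly when $p>a$. The second reaches $1/2$ exactly when $p=a$.

**Example 1.** Let $p=3/4$. For $a=1/2$, $3/4$ and $1$, two tosses differ with probability $15/32$, $1/2$ and $15/32$. A single threshold thus excludes both underestimates and overestimates.

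**Lemma 2.** *For every oracle $O$ and predicate $Q\in\mathsf P^{\mathsf{PP}^O}$, there is a predicate $R\in\mathsf P^O$ such that, for all $x$,*

$$Q(x)=\#\Big\{a:\ \sum_r R(x,a,r)\ge 2^{|r|-1}\Big\}.\tag{2}$$

*The lengths of the bit strings $a$ and $r$ are positive and depend only on $|x|$.*

In words, exactly one string $a$ passes the test when $Q(x)=1$, and none passes when $Q(x)=0$.

*Proof.* Let the deterministic polynomial-time machine $D$ compute $Q$ with the oracle $\{u:p(u)>1/2\}$, where $p(u)$ is the acceptance probability of a polynomial-time machine $M^O$. Choose a sufficiently large, polynomially bounded power of two $m=m(|x|)$. After adding dummy queries, we may assume that, whatever the answers, $D$ asks exactly $m$ queries and $M^O$ uses at most $m$ random bits on each of them. The acceptance probability of every query is then a multiple of $2^{-m}$.

A *forecast* is a list $a=(a_1,\dots,a_m)$ of multiples of $2^{-m}$ in $[0,1]$, each written with $m+1$ bits. It determines a run of $D$ on $x$, in which the $j$-th query $u_j$ is answered "yes" if and only if $a_j>1/2$. Call the forecast *exact* if $a_j=p(u_j)$ for all $j$. Since $u_j$ depends only on $x$ and $a_1,\dots,a_{j-1}$, these equations determine $a_1,\dots,a_m$ one after another. So there is precisely one exact forecast. Its run receives the true oracle answers and therefore outputs $Q(x)$.

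Let $R(x,a,r)$ be the outcome of the following test, with $r$ as its $\log_2 m+2(m+1)$ random bits.

> Reject if $a$ is not a forecast or if its run rejects. Otherwise choose $j\in\{1,\dots,m\}$ uniformly. Take the comparison coin for the experiment "$M^O$ accepts $u_j$" and the number $a_j$, toss it twice, and accept if and only if the tosses differ.

This takes polynomial time with oracle $O$. By (1), a forecast whose run accepts is accepted by the test with probability

$$\frac12-\frac1{2m}\sum_{j=1}^m\big(p(u_j)-a_j\big)^2 .$$

Every other string is accepted with probability $0$. Thus the acceptance probability is at least $1/2$ if and only if $a$ is the exact forecast and $Q(x)=1$. This is (2). $\square$

### 3.2. Complexity Analysis

Let $C(\mathbf h,\mathbf i,s)$ be a Boolean circuit whose $n$ inputs form three blocks and whose output is a gate. We read $C$ as a Bayesian network $\mathcal B_C$. Each input is a uniformly distributed binary root, and each gate is a binary variable with its truth table as probability table. The first block of inputs is $\mathbf H$ and the second is $\mathbf I^-$. The evidence $\mathbf e$ says that the output gate has value $1$. All other variables form $\mathbf I^+$. Every assignment to the inputs has probability $2^{-n}$ and determines all gates, so

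$$\Pr(\mathbf h,\mathbf i,\mathbf e)=2^{-n}\sum_s C(\mathbf h,\mathbf i,s).\tag{3}$$

**Example 3.** For $C(h,i,s)=h\wedge(i\vee s)$ and $h=1$, the probability in (3) is $2/8$ if $i=1$ and $1/8$ if $i=0$.

**Theorem 4.** *MFE is $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete under polynomial-time many-one reductions. It remains hard for networks with binary variables, at most two parents per variable, one evidence variable, and table entries in $\{0,\frac12,1\}$.*

*Proof. Membership.* For a predicate $T\in\mathsf P^O$ and a given integer $t\ge0$, the question whether $\sum_z T(x,z)>t$ is in $\mathsf{PP}^O$. Indeed, by (1) it is decided by one toss of the comparison coin, with the experiment "$T(x,z)=1$ for a uniform $z$" and $a=\min(1,t/2^{|z|})$. We use this twice, leaving uncounted any string that does not encode an object of the required kind.

Let the network have $N$ variables, and let $d$ be the product of the denominators in its tables; $d$ has polynomially many bits. A tuple $z\in\{1,\dots,d\}^N$ determines a full assignment by forward sampling [7], as follows. Visit the variables in topological order. At $V_j$, split $\{1,\dots,d\}$ into consecutive intervals, one of size $d\cdot\Pr(v\mid\text{the parents' values})$ for each value $v$, and select the value whose interval contains $z_j$.

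Each full assignment $\mathbf v$ arises from exactly $d^N\Pr(\mathbf v)$ tuples. So $\Pr(\mathbf h,\mathbf i,\mathbf e)>q$ if and only if more than $\lfloor qd^N\rfloor$ tuples yield an assignment that extends $(\mathbf h,\mathbf i,\mathbf e)$. This is a $\mathsf{PP}$ question. Whether it has answer "yes" for more than $k$ assignments $\mathbf i$ is then a $\mathsf{PP}^{\mathsf{PP}}$ question. Guessing $\mathbf h$ places MFE in $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$.

*Hardness.* Let $L\in\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$. Writing $y$ for the nondeterministic choices, we have $O\in\mathsf{PP}$ and $Q\in\mathsf P^{\mathsf{PP}^O}$ such that $x\in L$ if and only if $Q(x,y)=1$ for some $y$. Apply Lemma 2 to $Q$, obtaining $R\in\mathsf P^O\subseteq\mathsf P^{\mathsf{PP}}$. Apply it again, with the empty oracle, to $R$, obtaining $S\in\mathsf P$. Then

$$
\begin{aligned}
x\in L
&\iff \exists (y,a):\ \sum_r R(x,y,a,r)\ge 2^{|r|-1}\\
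&\iff \exists (y,a):\ \#\Big\{(r,b):\ \sum_s S(x,y,a,r,b,s)\ge 2^{|s|-1}\Big\}\ge 2^{|r|-1}.
\end{aligned}\tag{4}
$$

In the second line, each term $R(x,y,a,r)$ has been replaced by the count of strings $b$ that equals it by (2). All string lengths depend only on $|x|$.

Given $x$, construct in polynomial time a circuit $C$ for $S(x,\cdot)$ with input blocks $\mathbf h=(y,a)$, $\mathbf i=(r,b)$ and $s$, of total length $n$. Output $\mathcal B_C$ with the thresholds

$$q=\frac{2^{|s|-1}-1}{2^n},\qquad k=2^{|r|-1}-1 .$$

These have polynomially many bits and lie in the permitted ranges, and $\mathcal B_C$ has the form stated in the theorem. By (3), and because counts are integers, the MFE question for this instance is the last line of (4). $\square$

### 3.3. Discussion

The proof is short because (2) is an equality of numbers. It can be substituted under an existential quantifier and also inside a count. The forecast for the outer oracle thus joins the explanation variables, the forecast for the inner oracle joins the irrelevant variables, and neither adds a quantifier.

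Uniqueness of the correct oracle transcript is a standard observation; see, e.g., [12, Appendix B] for parity oracles. If one guesses only the yes/no answers, a conjunction of $\mathsf{PP}$ conditions remains to be checked. This can be done with the closure of $\mathsf{PP}$ under truth-table reductions [5], as in the recent derivation of $\mathsf{NP}^{\mathsf{PP}}=\exists\cdot\mathsf{PP}$ in [13, Lemma S7.3]. That closure theorem relies on rational approximation of the sign function. Torán [15] works instead with an exact counting quantifier, its closure properties, and conversions between exact and threshold counting. In Lemma 2 these steps reduce to choosing one query and tossing a coin twice.

Bypassing E-MajMajsat saves a further step. The usual translation of a circuit into a formula adds variables and thereby changes what counts as a majority, so that the thresholds must be restored afterwards (see [1] for the pitfalls). A Bayesian network represents the circuit as it is, and MFE takes its thresholds as part of the input.

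Finally, (3) corrects two details of the reduction in the manuscript of [8]. That reduction takes $q=1/2$, but the joint probability in (3) is at most $2^{-|\mathbf H|}\le 1/2$, so $q$ has to be scaled. It also marginalizes over the outer majority block, where the inner one is needed. Neither point affects the truth of the theorem. For a reader who takes the completeness of E-MajMajsat as given, (3) is the entire correctness proof: let $\mathbf h$, $\mathbf i$ and $s$ be the three (nonempty) quantifier blocks in order, and set $q=2^{|s|-1-n}$ and $k=2^{|\mathbf i|-1}$.

## 4. Conclusion

We have proved that the decision variant of MFE is $\mathsf{NP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete, using only the definition of the class and the simulation of polynomial time by circuits. The same coin serves both halves of the proof. One toss tests an inequality, which gives membership. Two tosses test an equality, which removes the oracles and gives hardness.
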